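\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumerate}

\title{A Short Proof of League Structure in the Population Lotto Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\maketitle

\section{Abstract}
In the Population Lotto Game of Artiglio, Youkhana and Nishimura, each of a continuum of players picks a distribution on $[0,\infty)$ whose mean is that player's positive budget, and tries to outdraw a random opponent. Their main theorem says that a population is in Nash equilibrium exactly when its aggregate density is non-increasing and is constant between the extremes of each player's support. We give a short proof, valid for any distribution of positive budgets and whether or not strategies may have atoms. It rests on one observation: in equilibrium, the best attainable payoff, viewed as a function of the budget and evaluated at a random draw from the population, is uniformly distributed. This rules out atoms in the aggregate and shows that its density is non-increasing in the same step, with no perturbation argument and no case analysis. We then recover the hierarchy of leagues, up to ties within a null set of players when atoms are allowed. We also show that a budget distribution admits at most one equilibrium aggregate, as those authors conjectured. For budget distributions of finite mean, this last fact is essentially due to Feng and Hobson.

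\section{Introduction}

Competitors who can specialize have every opportunity to form cycles, in which one beats a second, the second beats a third, and the third beats the first. Yet the results of most sports are described well by a single ranking. Artiglio, Youkhana and Nishimura \cite{ayn} proposed the Population Lotto Game to ask whether the strategic use of limited resources could account for this. They found that equilibrium play sorts the population by budget into `leagues'. Cycles can occur within a league, while a match between leagues goes to the richer player.

This picture comes from their main theorem \cite[Theorem 5.2]{ayn}, which characterizes Nash equilibria by two conditions on the aggregate density of play: it never increases, and it is flat across the range used by any one player. Their proof works upward from individual players. It reduces optimality to two-point strategies called dyads, compares dyads case by case, extracts a linear bound for each player, assembles these bounds into concavity, and excludes an atom at zero by a further deviation.

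Our contribution is a proof that replaces these steps with a single average over the population. Let $V(b)$ be the best payoff available with budget $b$, and let $X$ be the number drawn by a random player. Then $V(X)$ is at least the percentile of $X$, and percentiles average $\frac12$. In equilibrium, Jensen's inequality bounds the average of $V(X)$ by the average chance of winning, which is also $\frac12$. So $V(X)$ \emph{is} the percentile of $X$, and the aggregate distribution function is $V$ itself. It is therefore concave, simply because strategies can be mixed.

The paper is arranged as follows. Section 3 discusses earlier arguments and what we take from them. Section 4 sets out the game. Section 5 proves the main theorem and derives the league hierarchy. Section 6, which is not needed for the main theorem, proves the uniqueness conjecture of \cite{ayn}. Section 7 concludes.

\section{Related Work}

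The two-player game with a constraint on the mean is the Continuous General Lotto game. It was solved for equal budgets by Bell and Cover \cite{bell} and Myerson \cite{myerson}, and for unequal budgets by Sahuguet and Persico \cite{sahuguet}; see also Hart \cite{hart}. Wagman and Conitzer \cite{wagman} include a version with privately known budgets. Verifying an equilibrium by bounding the payoff with a line is standard in this literature, and our proof of sufficiency is that standard argument, as is the one in \cite{ayn}. The simplification here concerns necessity.

Close relatives of the theorem predate \cite{ayn}. Robson \cite{robson} and Becker, Murphy and Werning \cite{becker} studied populations that take fair gambles in pursuit of status. In a model where utility depends on both consumption and rank, Ray and Robson \cite[Supplement, Lemma 1]{ray} prove that equilibrium utility is a concave function of consumption. Their proof first removes mass points at positive levels by an $\epsilon$-deviation, and then turns to concavity.

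The closest result is that of Feng and Hobson \cite{feng}. In their contest, two players stop Brownian motions, absorbed at zero, whose starting points are drawn independently from a law of finite mean. A random starting point plays the part of a budget. Their Theorem 3.1 characterizes symmetric equilibria by concavity and linearity conditions, and is an aggregate form of the theorem considered here. Their Theorem 3.2 gives existence and uniqueness. They too deal with atoms in a preliminary theorem, by rearranging mass.

Several of our ingredients are familiar. The concavity of the optimal value under a mean constraint underlies the concavification method \cite{aumann,kamenica}. Nutz and Zhang \cite{nutz} use such a value function in a contest among a continuum of identical players, together with the fact that symmetry fixes the average reward. They first control atoms by a perturbation (their Lemma 3.1). Generating a random variable from a uniform one is the textbook quantile transform. The step we have not seen elsewhere is the comparison of the value function with the percentile in Lemma~\ref{lem:key}, which makes separate arguments for atoms and for concavity unnecessary. None of the results cited in this section is used below.

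\section{The Population Lotto Game}

The players $i$ form a probability space $(I,m)$ in which single players have measure zero. Player $i$ has a budget $b_i\in(0,\infty)$. The distribution $\mathcal{B}$ of budgets is arbitrary: it may be discrete or continuous, and its mean may be infinite. Player $i$ chooses a strategy $f_i$, which is a probability distribution on $[0,\infty)$ with mean $b_i$, depending measurably on $i$. One may allow all such distributions, only those with densities, or only those with continuous densities. The proofs are the same in each case.

In a match the two players draw independently, the larger number wins, and a fair coin settles ties. Let $H(f,f')$ be the probability that $f$ beats $f'$. The payoff of a strategy $f$ against the population, and the population's cumulative distribution function, are
\[
H(f)=\int_I H(f,f_j)\,dm(j), \qquad G(x)=\int_I f_j([0,x])\,dm(j).
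\]
The strategies $\{f_i\}$ are a \emph{Nash equilibrium} if every $f_i$ maximizes $H$ among strategies of mean $b_i$. (If this is required only of almost every player, read `almost every $i$' for `every $i$' below.)

Two facts follow at once from the definitions. Since $H(f_i,f_j)+H(f_j,f_i)=1$, the average player wins half the time:
\begin{equation}\label{eq:half}
\int_I H(f_i)\,dm(i)=\tfrac12 .
\end{equation}
Also, if $G$ has no atoms then ties have probability zero, so
\begin{equation}\label{eq:payoff}
H(f)=\int G\,df .
\end{equation}

As in \cite{ayn}, $g$ denotes the density of $G$, $\sigma(f)$ the support of $f$, and $\bar\sigma(f)$ the smallest closed interval containing $\sigma(f)$. We do not assume that $g$ exists. The statement `$g$ is non-increasing' includes its existence, and is equivalent to $G$ being concave on $[0,\infty)$ with no atoms. Since a density can be changed at single points, `$g$ is constant on an interval' disregards the endpoints, and means that $G$ is affine there.

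\section{Nash Equilibria}

We first recall Jensen's inequality with its equality case. A \emph{supporting line} of a concave function $\phi$ at $b$ is an affine function $\ell\ge\phi$ with $\ell(b)=\phi(b)$. One exists at each interior point of the domain.

\begin{lemma}[Jensen]\label{lem:jensen}
Let $\phi$ be bounded, continuous and concave on $[0,\infty)$, and let $f$ have mean $b>0$. Then $\int\phi\,df\le\phi(b)$, with equality if and only if $\phi$ is affine on $\bar\sigma(f)$. In that case every supporting line at $b$ agrees with $\phi$ on $\bar\sigma(f)$.
\end{lemma}
\begin{proof}
For any supporting line $\ell$ at $b$ we have $\phi(b)-\int\phi\,df=\int(\ell-\phi)\,df\ge0$. If this is zero, the closed interval $\{\ell=\phi\}$ has $f$-probability one, so it contains $\bar\sigma(f)$. Conversely, if $\phi$ is affine on $\bar\sigma(f)$ then equality holds by linearity.
\end{proof}

The next lemma is the heart of the proof.

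\begin{lemma}\label{lem:key}
In a Nash equilibrium, $G$ is concave and has no atoms, and $H(f_i)=G(b_i)$ for every $i$.
\end{lemma}
\begin{proof}
For $b>0$ let $V(b)\in[0,1]$ be the supremum of $H(f)$ over strategies of mean $b$, so that $H(f_i)=V(b_i)$. Mixing two strategies mixes their means and their payoffs in the same proportions, so $V$ is concave. Like any bounded concave function on $(0,\infty)$, it is continuous and non-decreasing, and we extend it continuously to $0$. With a budget $b>x$ one can draw above $x$ with certainty, so $V(b)\ge G(x)$. Letting $b\downarrow x$ gives $V\ge G$ on $[0,\infty)$.

Let $U$ be uniform on $(0,1)$ and put $X=\min\{x\ge0: G(x)\ge U\}$. Then $X$ has distribution function $G$, and $V(X)\ge G(X)\ge U$. On the other hand, Jensen's inequality and \eqref{eq:half} give
\[
\E[V(X)]=\int_I\int V\,df_i\,dm(i)\le\int_I V(b_i)\,dm(i)=\tfrac12=\E[U].
\]
Hence $V(X)=U$ almost surely. Since $V(X)$ is uniform and $V$ is non-decreasing, every $x\ge0$ satisfies
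\[
V(x)=\Prob\big(V(X)<V(x)\big)\le\Prob(X<x)\le G(x)\le V(x).
\]
Equality holds throughout, so $G=V$ and $\Prob(X=x)=0$.
\end{proof}

The main theorem of \cite{ayn} follows.

\begin{theorem}\label{thm:main}
The strategies $\{f_i\}$ are a Nash equilibrium if and only if
\begin{enumerate}[I.]
\item $g$ is non-increasing, and
\item $g$ is constant on $\bar\sigma(f_i)$ for every $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
In an equilibrium, Lemma~\ref{lem:key} gives I. Together with \eqref{eq:payoff} it also gives $\int G\,df_i=G(b_i)$, which is II by Lemma~\ref{lem:jensen}.

Conversely, under I, equation \eqref{eq:payoff} and Lemma~\ref{lem:jensen} give $H(f)\le G(b_i)$ for every $f$ of mean $b_i$. Under II, the strategy $f_i$ attains this bound.
\end{proof}

We turn to the consequence for individual matches \cite[Theorem 5.2.1]{ayn}. Its first assertion, $H(f_i)=G(b_i)$, is part of Lemma~\ref{lem:key}. For the second, fix an equilibrium and any non-increasing version of $g$ on $(0,\infty)$. Call a player \emph{exceptional} if their strategy has an atom at a jump of $g$. There are only countably many jumps and $G$ has no atoms, so the exceptional players form a null set. There are none at all when strategies are densities, as in the definition of the game in \cite{ayn}, or when each strategy in use is shared by a positive fraction of the population.

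\begin{theorem}\label{thm:league}
In a Nash equilibrium, suppose that $g(x_1)>g(x_2)$, $b_j\le x_1$ and $b_i\ge x_2$. Then $\sup\sigma(f_j)\le\inf\sigma(f_i)$, and $i$ beats $j$ almost surely unless both players are exceptional.
\end{theorem}
\begin{proof}
By monotonicity $g(b_j)>g(b_i)$, and these numbers are the slopes of supporting lines of $G$ at $b_j$ and $b_i$. By Lemma~\ref{lem:jensen}, the first line touches $G$ at each $y\in\sigma(f_j)$ and the second at each $z\in\sigma(f_i)$. Therefore
\[
g(b_i)(z-y)\le G(z)-G(y)\le g(b_j)(z-y),
\]
which forces $y\le z$. A tie has positive probability only if the two strategies share an atom. Such a point is at least $b_j>0$, and $G$ has two different supporting lines there, so it is a jump of $g$.
\end{proof}

\begin{definition}[League \cite{ayn}]
The league $L_c$ is the set $\{i: g(b_i)=c\}$.
\end{definition}

Thus each league consists of the players in an interval of budgets. For $c<d$, a member of $L_c$ almost surely beats a member of $L_d$, provided that one of them is not exceptional.

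This proviso does not appear in \cite{ayn}, but it is needed once atoms are allowed. Let half of the population play uniformly on $(0,1)$ and half uniformly on $(1,3)$, so that $g$ takes the values $\frac12$ and $\frac14$ on these intervals. Now let one player from the first half toss a fair coin between $0$ and $1$, and one from the second half toss a fair coin between $1$ and $3$. By Theorem~\ref{thm:main} this is still an equilibrium, yet the poorer of the two beats the richer with probability $\frac18$.

\section{League Structure Uniqueness}

Section 7 of \cite{ayn} conjectures that the budgets determine $g$, even though they do not determine individual strategies. When $\mathcal{B}$ has finite mean, this is essentially the uniqueness part of \cite[Theorem 3.2]{feng}. The following direct proof needs no assumption on the mean. Its first half is the usual argument that equilibria of a constant-sum game are interchangeable.

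\begin{theorem}
Any two Nash equilibria with the same budget distribution $\mathcal{B}$ on $(0,\infty)$ have the same $G$. Hence they give each budget the same payoff and, taking $g$ right-continuous, the same league.
\end{theorem}
\begin{proof}
Let $X_1$ and $X_2$ be independent draws from the two aggregates $G_1$ and $G_2$. By Lemma~\ref{lem:key} and \eqref{eq:half}, $\int G_1\,d\mathcal{B}=\frac12$. Applying Jensen's inequality to each strategy of the second population gives $\E[G_1(X_2)]\le\frac12$, and likewise $\E[G_2(X_1)]\le\frac12$. These two expectations sum to $\Prob(X_1\le X_2)+\Prob(X_2\le X_1)=1$, so both equal $\frac12$. By Lemma~\ref{lem:jensen} and Theorem~\ref{thm:main}, both $G_1$ and $G_2$ are then affine on $\bar\sigma(f_i)$ for almost every player $i$ of either population.

Suppose that $D=G_1-G_2$ is positive somewhere. As $D$ is continuous and vanishes at $0$ and at infinity, it has a leftmost maximizer $x>0$. If $G_1$ were affine near $x$, then $D$ would be convex near $x$, and for small $h>0$ we would have
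\[
D(x)\le\tfrac12\big(D(x-h)+D(x+h)\big)<D(x).
\]
So $G_1$ is not affine near $x$, and almost every player of either population is supported in $[0,x]$ or in $[x,\infty)$. Such a player almost surely draws at most $x$ if their budget is at most $x$, and at least $x$ otherwise. Hence
\[
\Prob(X_k<x)\le\mathcal{B}\big((0,x]\big)\le\Prob(X_k\le x),\qquad k=1,2.
\]
Neither aggregate has an atom, so $G_1(x)=G_2(x)$, contradicting $D(x)>0$. Thus $G_1\le G_2$, and by symmetry $G_1=G_2$.
\end{proof}

\section{Conclusion and Future Work}

The structure of equilibria in the Population Lotto Game comes from the identity $G=V$: the fraction of the population drawing below a number equals the best payoff available with that number as a budget. Given this identity, the main theorem is the equality case of Jensen's inequality, and the league hierarchy follows by comparing two supporting lines. We have not addressed the construction of equilibria, for which see \cite[Section 6]{ayn} and \cite{feng}.

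The averaging argument relies on all players facing the same opposition, so that one function $V$ serves everyone. This fails in the finite and network versions of the game raised in \cite{ayn}. It would be interesting to know whether a suitable average of the players' different value functions can take its place there.

\end{document}
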